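# Distributed Multi-Task Learning of Nonlinear Representations: Reductions to Single-Task Learning and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ regression tasks, one per machine, have bounded labels and a common input distribution, and that their regression functions are linear combinations of $r\le\sqrt m$ unknown features. The features are arbitrary, and may be the last hidden layer of a deep network. Take any gradient-based (correlational statistical query) learner that fits one Gaussian random combination of the tasks to error $\varepsilon$ from $N$ samples. We convert it, with polynomial overhead, into a distributed method with average error $O(\varepsilon)$ that uses $\tilde O(r^2N/\sqrt m+r/\varepsilon)$ samples per task. If learning parity with noise is hard, no polynomial-time method improves the exponent of $m$ in general, even for $r=1$. An exact empirical risk minimization oracle is far less useful. For a random feature class, polynomially many calls to it save at most a logarithmic factor in samples, however many tasks there are.

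## 1 Introduction

Tasks that share a representation can share the cost of learning it. If the representation has complexity $d$, joint empirical risk minimization (ERM) over $m$ tasks reduces this cost from about $d$ to about $d/m$ samples per task (Baxter, 2000; Maurer et al., 2016). This guarantee assumes that the joint minimization can be carried out.

Wang, Kolar and Srebro (2016) studied how to obtain such savings when each task is held by its own machine and the representation is linear. In their subspace pursuit methods, a master collects one gradient or Newton direction per task and extracts a shared feature from a leading singular vector. Each machine then refits its own top layer, or *head*. They proposed the linear model as a first step toward deeper networks. For a general network, however, no counterpart of the singular vector computation is known.

Training a general network is hard even for one task, so the useful question is a relative one. *If we can learn one task efficiently from many samples, can we learn many related tasks efficiently from few samples each?* Pooling the data does not achieve this. If task $j$ has regression function $\pm h$ with a random sign, the pooled signal cancels. A machine cannot find its sign without knowing something about $h$, and it has too few samples to learn $h$ alone.

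We show that the answer depends on the kind of single-task learner. The positive results rest on one construction: the master can simulate accurate gradient access to a new task that no machine holds, namely a Gaussian random combination of the real tasks.

| Single-task tool | Samples per task | Computation | Limit |
|---|---|---|---|
| Query learner, run locally | $N$ | one run per task | |
| Gradient learner that fits a random head (Theorem 3.2) | $r^2N/\sqrt m+r$ | $r$ runs | exponent of $m$ is optimal under LPN |
| Query learner that fits the actual tasks (Theorem 3.3) | $r^{O(1)}N/\sqrt m+r$ | $(r/\tau)^{O(r)}$ runs | polynomial time is impossible under LPN |
| ERM oracle, random class of size $2^N$ (Theorem 4.2) | $\Omega(N/\log(NQ))$ | $Q$ calls | holds for every $m$ |

*Table 1. Resources for constant error, under the assumptions of the cited theorems. Upper bounds omit logarithmic factors. Here $\tau$ is the learner's tolerance, and LPN is the hardness of learning parity with noise.*

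**Contribution.**

- For well-specified regression with a common input distribution, we reduce multi-task learning to gradient-based learning of one task with a random head. The reduction holds for every architecture and needs no lower bound on task diversity. With polynomially many tasks, each needs only $\tilde O(r/\varepsilon)$ samples, as if the representation were known.
- When the task distributions span a space of dimension $r$, we extend the reduction to bounded losses, task-specific inputs and general statistical query learners. The time is then exponential in $r$.
- Under LPN, we show that the factor $\sqrt m$ is essentially optimal, and that the extension cannot run in polynomial time.
- We show unconditionally that black-box access to exact single-task ERM can give only a logarithmic gain.

**Joint minimization, linear features and statistical queries.** Guarantees for general representations, including the few-sample results of Aliakbarpour et al. (2024), rely on joint optimization. Efficient methods and sharp rates are known mainly for linear representations (Collins et al., 2021; Ding et al., 2026; Cai et al., 2026). The closest nonlinear result is by Collins et al. (2024). They analyze a particular multi-task training procedure for two-layer ReLU networks, and show that adapting the heads exploits pairs of examples from the same task. We know of no earlier reduction that starts from an arbitrary gradient-based learner.

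Several of our ingredients are borrowed.

- Multiplying estimates from two halves of a task's sample appears in Kong et al. (2020) and Duchi et al. (2022).
- Storing only the points of large predictive variance comes from sparse Gaussian process regression (Csató and Opper, 2002).
- The learner model is that of Kearns (1998) and Bshouty and Feldman (2002). Abbe et al. (2021) relate it to gradient descent.
- Our hard classes reveal a cryptographic key slowly, as in Decatur et al. (2000), and attach hints to a parity, as in Malach et al. (2021). Their analysis uses the input shift that Applebaum et al. (2009) use for key-dependent messages.
- Theorem 4.2 is similar in spirit to the oracle lower bound of Hazan and Koren (2016) for online learning.

## 2 Setting, Formulation and Baselines

Machine $j\in[m]$ holds $n$ independent samples from a distribution $\mathcal D_j$ over pairs $(x,y)$. In each round, machines send real numbers to a master, which broadcasts a reply. We count arithmetic operations, and $\tilde O$ hides factors polylogarithmic in the parameters.

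**Assumption 2.1.** All tasks have the same input distribution $\mathcal D$, and $|y|\le1$. There are a square-integrable map $h$ into $\mathbb R^r$ and heads $v_1,\dots,v_m\in\mathbb R^r$ such that
$$f_j(x):=\mathbb E_{\mathcal D_j}[y\mid x]=v_j^\top h(x).$$

The *error* of predictors $\hat f_1,\dots,\hat f_m$ is their average excess squared loss,
$$\frac1m\sum_{j=1}^m\|\hat f_j-f_j\|_{L^2(\mathcal D)}^2 .$$

A *query learner* has a random seed $\omega$. Over $R$ adaptive rounds it asks for the means of at most $q$ functions $\phi(x,y)$ with values in $[-1,1]$, and then it outputs a predictor. An answer is *valid* if it is within the tolerance $\tau\le1/2$ of the true mean. The learner *succeeds with seed $\omega$* if it meets its goal for every sequence of valid answers. We assume that it stays within its time bound on invalid answers too. This time includes evaluating its queries and its output.

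A *gradient learner* asks only queries of the forms $y\psi(x)$ and $\psi(x)$, with $|\psi|\le1$. For a target function $f$, their true means are $\mathbb E[f\psi]$ and $\mathbb E\psi$. The gradient of half the squared loss of a network $g_w$ is
$$\mathbb E[g_w\nabla g_w]-\mathbb E[y\nabla g_w].$$
So, after scaling, this model covers gradient methods that have bounded outputs and derivatives and that tolerate small errors in the gradient.

**Assumption 2.2.** Draw $v\sim\mathcal N\big(0,\frac1m\sum_jv_jv_j^\top\big)$. With probability at least $1/2$ over $v$ and $\omega$, the gradient learner succeeds in approximating $v^\top h$ to squared error $\varepsilon$.

The assumption concerns only the true representation, and the protocol need not know the covariance. Suppose, for example, that all $\|v_j\|\le A$, and that the learner succeeds with probability $2/3$ for each head of norm at most $2A$. Then Assumption 2.2 follows from Markov's inequality.

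We compare with three baselines, named as in Wang et al. (2016).

- `Local` runs the learner on each machine, with a fresh minibatch in each round. It uses $\tilde O(N)$ samples per task, where
$$N:=R/\tau^2 .$$
- `Centralize` minimizes the joint squared loss by exhaustive search. If $(f_1,\dots,f_m)$ belongs to a known set of $W$ bounded tuples, the standard finite-class bound gives expected error $O(\log W/(mn))$.
- `BestRep` is told $h$ and fits only the heads. It needs $\tilde O(r/\varepsilon)$ samples per task.

## 3 Distributed Virtual Task Pursuit

### 3.1 Simulating a task that no machine holds

Equip $\mathbb R^m$ with the inner product $\langle a,b\rangle=\frac1m\sum_ja_jb_j$. The *profile* of a query is
$$\mu(\phi)=(\mathbb E_{\mathcal D_j}\phi)_{j\le m}.$$
Under Assumption 2.1, the profiles of all queries $y\psi(x)$ lie in the unknown subspace
$$V=\{(v_j^\top w)_{j\le m}:w\in\mathbb R^r\}.$$

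Each $e\in V$ defines a *virtual task* $f_e=\frac1m\sum_je_jf_j$, for which such a query has mean $\langle\mu(\phi),e\rangle$. If $e$ is standard Gaussian in $V$, then $f_e$ has exactly the distribution in Assumption 2.2. The answers for this task form a Gaussian process with covariance $\langle\mu(\phi),\mu(\phi')\rangle$.

The master can estimate this covariance by averaging over tasks, even when each coordinate of a profile is lost in noise. It then samples the process as the queries arrive, without ever knowing $e$ or $V$.

For a failure probability $\delta\in(0,1)$, set
$$L=\ln\frac{16mq^2}{\delta},\qquad \sigma=\frac{\tau}{8\sqrt L},\qquad s=r\log_2\Big(1+\frac{4q}{\sigma^2}\Big),$$
$$\rho=\frac1{6Ls},\qquad \eta=\frac{\rho\sigma^2}{s+1},\qquad m_0=\Big\lceil\frac{2L}{\eta^2}\Big\rceil .$$

Number the queries $\phi_1,\phi_2,\dots$. The master forms covariance estimates $\hat C_{tt'}=\hat C_{t't}$ in one of two ways.

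**Few tasks ($m<m_0$).** In each round, every machine takes two fresh batches of size $B=\lceil4L/(\eta\sqrt m)\rceil$. It reports the mean of each current query on each batch. This gives vectors $\hat\mu_t^1,\hat\mu_t^2\in\mathbb R^m$, and
$$\hat C_{tt'}=\tfrac12\big(\langle\hat\mu_t^1,\hat\mu_{t'}^2\rangle+\langle\hat\mu_t^2,\hat\mu_{t'}^1\rangle\big).$$

**Many tasks ($m\ge m_0$).** In each round, the master draws $m_0$ machines uniformly with replacement. Each draw uses two fresh samples $Z,Z'$. For a current query $t$, and a stored or current query $t'\le t$, the estimate $\hat C_{tt'}$ is the average of $\phi_t(Z)\phi_{t'}(Z')$ over the draws. Each entry is computed once and kept.

> **Algorithm 1: one copy of `DVTP` (Distributed Virtual Task Pursuit).**
>
> Start the learner. Let the list $S$ of stored queries, and the vector $z$ of their answers, be empty. In each round:
>
> **Workers:** Evaluate the queries as described above and report the values.
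>
> **Master:** For a gradient learner, answer each label-free query by the average reported value. Process every other query $t$ in order, as follows.
>
> 1. Set $\hat K=\hat C_{SS}+\sigma^2I$, $\ \hat c=\hat K^{-1}\hat C_{St}$ and $\hat\nu=\hat C_{tt}+\sigma^2-\hat C_{St}^\top\hat c$.
> 2. If $\hat\nu\le3\sigma^2$, answer $\hat c^\top z$.
> 3. Otherwise, draw the answer from $\mathcal N(\hat c^\top z,\hat\nu)$. Append $t$ to $S$ and the answer to $z$.
>
> Broadcast the answers. After $R$ rounds, return the learner's output.

The matrix $\hat K$ is always positive definite, because each added row has a positive Schur complement. Below, *data* means the machines' sample streams together with the random draws of machines.

**Proposition 3.1.** Let $m\ge r^2$. Suppose that the profiles of all queries processed in steps 1–3 lie in a fixed subspace $V$ of dimension at most $r$. The law $\mathbb P$ of one copy can be extended to include a vector $e\in V$, and there is a second law $\mathbb P^\circ$ on the same variables, such that:

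1. Under $\mathbb P^\circ$, the data, the seed and $e$ are independent. The data and seed have their true laws, and $e$ is standard Gaussian in $V$.
2. With $\mathbb P^\circ$-probability at least $1-\delta$, all answers are valid for the virtual task $e$, and $d\mathbb P/d\mathbb P^\circ\ge1/2$.

Moreover, except with probability $\delta$, every machine uses $O(r^2N\Lambda^5/\sqrt m+\Lambda)$ samples, where $\Lambda=\ln(16mq/(\tau\delta))$.

The proof is in Appendix A. Label-free queries of a gradient learner are judged against their means under $\mathcal D$.

### 3.2 Learning the representation

The full method runs $J$ copies in parallel. They share the data, and have independent seeds and Gaussian draws. Their $J$ outputs are the learned features. Each machine fits a linear head on these features by least squares, using fresh samples, and clips its predictions to $[-1,1]$.

**Theorem 3.2.** Suppose that Assumptions 2.1 and 2.2 hold with $\varepsilon\le1/2$, and that $m\ge r^2$. With $J=O(r\log(r/\varepsilon))$ copies, `DVTP` has expected error $O(\varepsilon)$ using
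$$n=\tilde O\Big(\frac{r^2N}{\sqrt m}+\frac r\varepsilon\Big)$$
samples per task. It uses $R$ rounds. Its running time is polynomial in $m$, $n$, $q$ and the running time of the learner.

The proof is in Appendix B. Once $m\ge(rN\varepsilon)^2$, the sample size matches `BestRep` up to logarithms. For gradient descent in the few-task regime, a machine sends a constant number of gradient-sized vectors per copy and round.

### 3.3 General losses and task-specific inputs

The density bound in Proposition 3.1 also controls rare events. In particular, the virtual task sometimes lands next to a real one, which lets us drop both assumptions of Section 2.

**Theorem 3.3.** Let the loss take values in $[0,1]$, and let $\varepsilon\le1/2$. Suppose that the measures $\mathcal D_1,\dots,\mathcal D_m$ span a space of dimension at most $r\le\sqrt m$. Suppose also that, for each $j$, a query learner succeeds with probability at least $1/2$ in attaining risk at most $\ell_j$ on $\mathcal D_j$.

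Then an $R$-round protocol with $(r/(\tau\varepsilon))^{O(r)}$ copies has expected average risk at most $\frac1m\sum_j\ell_j+O(\varepsilon)$, using
$$n=\tilde O\Big(\frac{r^{O(1)}N}{\varepsilon\sqrt m}+\frac r{\varepsilon^2}\Big)$$
samples per task.

The proof is in Appendix C. The span condition holds when the tasks are of at most $r$ unknown types. More generally, it holds when each task is its own mixture of $r$ common sources.

## 4 Limits of Transfer

### 4.1 Polynomial-time methods

For $a\in\{\pm1\}^k$ and $z\in\{0,1\}^k$, write $\chi_a(z)=\prod_{l:z_l=1}a_l$. An LPN sample is a uniform $z$ with the label $\chi_a(z)$, flipped with probability $1/4$. The *LPN assumption* states that, for a uniform secret $a$, polynomial-size circuits cannot distinguish polynomially many such samples from samples with uniform labels.

**Theorem 4.1.** Assume LPN, and fix $\gamma\in(0,1)$ and $\varepsilon\in(0,1/100]$. There are two families of instances, indexed by large odd $d$, that satisfy Assumption 2.1. In both, a polynomial-time gradient learner with $N=O(d)$ fits every task to error $\varepsilon$, and any single-task method needs $\Omega(d)$ samples for expected error $1/100$.

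**(a)** In the first family, $r=1$ and Assumption 2.2 holds. `Centralize` needs $O(d/m+1)$ samples per task. No polynomial-time method has expected error at most $1/100$ on all instances with $1\le n\le d^{1-\gamma}/\sqrt m$.

**(b)** In the second family, $r\le d^\gamma$. `Centralize` needs $O(d/m+r)$ samples per task. For any polynomially bounded $m$, no polynomial-time method has expected error at most $1/100$ on all instances with $n\le d^{1-\gamma}$.

The proof is in Appendix D. The bounds allow unlimited communication and arbitrary efficiently computable predictors.

Part (a) shows that the exponent of $m$ in Theorem 3.2 is optimal. Part (b) shows that Assumption 2.2 cannot be replaced by success on the actual tasks. It also shows that the time in Theorem 3.3 cannot be made polynomial in $r$.

### 4.2 Exact empirical risk minimization

An exact training oracle might seem stronger than a gradient learner. Consider a class $\mathcal H=\{h_1,\dots,h_{2^d}\}$ of functions from a finite set $\mathcal X$ to $\{\pm1\}$. An algorithm accesses it through two kinds of calls.

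- *Evaluation:* given $i$ and $x$, return $h_i(x)$.
- *Minimization:* given arbitrary losses $\ell_x:\{\pm1\}\to\mathbb R$, return the smallest $i$ that minimizes $\sum_x\ell_x(h_i(x))$.

Inputs are uniform. Task $j$ has noiseless labels $y=s_jh^*(x)$, where $h^*\in\mathcal H$ and $s_j\in\{\pm1\}$. For constant error, the oracle learns one task from $O(d)$ samples, and `Centralize` needs $O(d/m+1)$.

**Theorem 4.2.** Let $|\mathcal X|\ge100(mn+1)^2$, and let the $h_i$ be independent uniformly random functions. There is a distribution of $h^*$ and of the signs with the following property. Suppose that a randomized algorithm makes at most $Q\ge1$ calls, including those used to predict at a fresh input of a random task. If
$$n\log_2(100nQ)\le d/4,$$
then its expected error is at least $0.4$.

The proof is in Appendix E. The condition does not involve $m$. The theorem covers alternating minimization with restarts and an exact representation step, since with the heads fixed that step is a single call. It likewise covers greedy methods that select features by correlation with any weighted sum of task residuals.

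A logarithmic gain is attainable. Trying all signs for $g\le m$ tasks takes $2^g$ minimizations, and needs $O(d/g+1)$ samples per task.

## 5 Conclusion

For well-specified regression with a common input distribution, the ability to learn one randomly headed network by gradients implies the ability to learn its representation from many small tasks. For fixed $r$, the general saving in samples is $\sqrt m$, and under LPN this exponent is optimal. Exact single-task ERM gives no comparable guarantee.

We do not claim that the factor $r^2$ is optimal. Theorem 3.2 also does not cover misspecified tasks or task-specific inputs, both of which the linear analysis of Wang et al. (2016) permits.

## References

E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

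B. Applebaum, D. Cash, C. Peikert and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.

J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

N. Bshouty and V. Feldman. On using extended statistical queries to avoid membership queries. *JMLR*, 2002.

T. Cai, A. Chakraborty and S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

L. Collins, H. Hassani, A. Mokhtari and S. Shakkottai. Exploiting shared representations for personalized federated learning. *ICML*, 2021.

L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari and S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. *ICML*, 2024.

L. Csató and M. Opper. Sparse on-line Gaussian processes. *Neural Computation*, 2002.

S. Decatur, O. Goldreich and D. Ron. Computational sample complexity. *SIAM J. Comput.*, 2000.

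S. Ding, F. Du and C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.

J. Duchi, V. Feldman, L. Hu and K. Talwar. Subspace recovery from heterogeneous data with non-isotropic noise. *NeurIPS*, 2022.

L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

E. Malach, P. Kamath, E. Abbe and N. Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. *ICML*, 2021.

A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.

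J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

J. Wang, M. Kolar and N. Srebro. Distributed multi-task learning with shared representation. arXiv:1603.02185, 2016.

# Appendix

## A Proof of Proposition 3.1

Write $\mu_t=\mu(\phi_t)$. In the few-task regime, let
$$\xi_t^i=\hat\mu_t^i-\mu_t,\qquad \bar\xi_t=\tfrac12(\xi_t^1+\xi_t^2),\qquad b_t=\mu_t+P_V\bar\xi_t,$$
where $P_V$ is the orthogonal projection onto $V$. In the many-task regime, let $b_t=\mu_t$. In both cases $b_t\in V$, and $b_t$ is determined by the data, the seed and the earlier stored answers.

**The ideal run.** Draw a standard Gaussian $e\in V$ and independent standard normals $g_t$. Put
$$Y_t=\langle b_t,e\rangle+\sigma g_t .$$
Run Algorithm 1, but answer $Y_t$ in step 3. This defines $\mathbb P^\circ$, and part 1 holds.

When query $t$ is processed, let $K$ be the Gram matrix of $(b_{t'})_{t'\in S}$ plus $\sigma^2I$. Let $K_+$ be the same matrix for $S\cup\{t\}$, and let $\hat K_+$ be its estimate. Define $c$ and $\nu$ as in step 1, with the true inner products of the $b$'s in place of $\hat C$.

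Condition on the data, the seed and the earlier stored answers $z$. Each stored vector was determined by the answers before it, so the likelihood of $e$ is that of a Gaussian linear model with a fixed design. Hence
$$Y_t\sim\mathcal N(c^\top z,\nu). \tag{1}$$

The real run uses $\mathcal N(\hat c^\top z,\hat\nu)$ instead. Both variances are positive, so the two laws of the answers are mutually absolutely continuous. Extend $\mathbb P$ by drawing $e$ from its $\mathbb P^\circ$-conditional law given the data, seed and answers. Multiplying the conditional densities gives
$$\frac{d\mathbb P}{d\mathbb P^\circ}=\Big(\frac{\det K}{\det\hat K}\Big)^{1/2}\exp\Big(-\tfrac12z^\top(\hat K^{-1}-K^{-1})z\Big), \tag{2}$$
where $K$, $\hat K$ and $z$ take their final values.

**Concentration.** We claim that, with $\mathbb P^\circ$-probability at least $1-\delta$, all label-free answers are valid and the following hold for all queries and all computed entries:
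$$|\hat C_{tt'}-\langle b_t,b_{t'}\rangle|\le\eta,\qquad \|b_t-\mu_t\|^2\le\eta, \tag{3}$$
$$|Y_t-c^\top z|\le\sqrt{2L\nu},\qquad |g_t|\le\sqrt{2L},\qquad \|e\|^2\le2Lr. \tag{4}$$
We use at most $8mq^2$ tail bounds, each failing with probability at most $2e^{-L}$. Their total is at most $\delta$.

For (4), apply the Gaussian tail bound to (1), to each $g_t$, and to each coordinate of $e$ in an orthonormal basis of $V$.

For (3), fix $e$, $(g_t)$ and the seed, and reveal the data batch by batch. Each query is determined before the batches on which it is evaluated. In the many-task regime, $\hat C_{tt'}$ averages $m_0$ independent variables in $[-1,1]$ with mean $\langle\mu_t,\mu_{t'}\rangle$. Hoeffding's inequality bounds its error by $\sqrt{2L/m_0}\le\eta$. The same bound holds for label-free answers.

In the few-task regime, Hoeffding's inequality bounds every coordinate of $\xi_t^i$ by $\sqrt{2L/B}$. For a vector $w$ fixed before the batch is drawn, it also gives
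$$|\langle w,\xi_t^i\rangle|\le\|w\|\sqrt{2L/(mB)},$$
and likewise for $\bar\xi_t$. The vectors $\xi_t^1$ and $\xi_{t'}^2$ come from different batches, so we may take $w$ to be the earlier of the two. We may also let $w$ range over an orthonormal basis of $V$. Since $r\le\sqrt m$, we obtain
$$|\langle\xi_t^1,\xi_{t'}^2\rangle|\le\frac{2L}{B\sqrt m}\le\frac\eta2,\qquad \|P_V\bar\xi_t\|^2\le\frac{2Lr}{mB}\le\frac\eta2 .$$
Now (3) follows from the identity
$$\hat C_{tt'}-\langle b_t,b_{t'}\rangle=\tfrac12\big(\langle\xi_t^1,\xi_{t'}^2\rangle+\langle\xi_t^2,\xi_{t'}^1\rangle\big)-\langle P_V\bar\xi_t,P_V\bar\xi_{t'}\rangle .$$
Taking $w$ to be the all-ones vector bounds the error of a label-free answer by $\sqrt\eta\le\tau$. This proves the claim. Assume from now on that its event holds.

**Few queries are stored.** Suppose that $|S|\le s$ when query $t$ is processed. By (3),
$$\|\hat K_+-K_+\|_{\rm op}\le(s+1)\eta=\rho\sigma^2 .$$
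Since $K_+\succeq\sigma^2I$,
$$(1-\rho)K_+\preceq\hat K_+\preceq(1+\rho)K_+ . \tag{5}$$
The numbers $\nu$ and $\hat\nu$ are the minima of these two quadratic forms over vectors with last coordinate $1$. Hence $\hat\nu/\nu\in[1-\rho,1+\rho]$.

Because $\rho\le1/6$, every stored query has $\nu>2\sigma^2$. The determinant of $K$ is the product of these values of $\nu$. Also, $\|b_t\|\le2$ and $\dim V\le r$. So, after any query is stored,
$$2^{|S|}\le\det(K/\sigma^2)\le(1+4q/\sigma^2)^r=2^s .$$
By induction, $|S|\le s$ and (5) hold throughout.

**The density ratio.** The quantity $z^\top K^{-1}z$ is the sum of $(Y_t-c^\top z)^2/\nu$ over the stored queries, with each term evaluated when that query was processed. By (4),
$$z^\top K^{-1}z\le2Ls. \tag{6}$$
Combining (2), (5) and (6),
$$\ln\frac{d\mathbb P}{d\mathbb P^\circ}\ge-\frac{\rho s}2-\frac{\rho Ls}{1-\rho}\ge-\frac1{12}-\frac15>-\ln2 .$$

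**Validity.** By (3) and (4),
$$|Y_t-\langle\mu_t,e\rangle|\le\sqrt{2Lr\eta}+\sigma\sqrt{2L}\le\sigma+\sigma\sqrt{2L}.$$
So stored answers are valid.

If query $t$ is not stored, then $\nu\le3\sigma^2/(1-\rho)\le4\sigma^2$. For $w=(-\hat c,1)$,
$$\nu+(\hat c-c)^\top K(\hat c-c)=w^\top K_+w\le\frac{\hat\nu}{1-\rho}\le(1+3\rho)\nu .$$
Cauchy–Schwarz and (6) give $|(\hat c-c)^\top z|^2\le3\rho\nu\cdot2Ls=\nu$. Therefore
$$|\hat c^\top z-\langle\mu_t,e\rangle|\le\sqrt\nu+\sqrt{2L\nu}+\sigma+\sigma\sqrt{2L}\le8\sigma\sqrt L=\tau .$$
This proves part 2.

**Samples.** If $m<m_0$, then $4L/(\eta\sqrt m)\ge1$, so each machine uses $2RB=O(RL/(\eta\sqrt m))$ samples.

If $m\ge m_0$, a Chernoff bound shows that, except with probability $me^{-L}\le\delta$, no machine is drawn more than $2Rm_0/m+3L$ times. Here $m_0/m\le\sqrt{m_0/m}=O(L/(\eta\sqrt m))$.

Finally, $RL/\eta=O(r^2N\Lambda^5)$. ∎

## B Proof of Theorem 3.2

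We use two published results.

- *Matrix Chernoff bound* (Tropp, 2012). Let $X_i$ be independent positive semidefinite matrices of dimension at most $r$. If $\|X_i\|\le M$ and $\sum_i\mathbb EX_i\succeq\lambda I$, then $\sum_iX_i\succeq\frac\lambda2I$ except with probability $re^{-\lambda/(8M)}$.
- *Clipped least squares* (Györfi et al., 2002, Theorem 11.3). Let $|y|\le1$, let $f$ be the regression function, and let $G$ be a linear space of dimension at most $J$. From $n_1$ samples, least squares over $G$ clipped to $[-1,1]$ has expected squared error at most
$$8\inf_{g\in G}\|g-f\|^2+O\big(J(1+\log n_1)/n_1\big).$$

Apply Proposition 3.1 with $\delta=\varepsilon/10$, and call the event in part 2 $\mathcal G$. By Markov's inequality, $\mathbb P^\circ(\mathcal G^c\mid\text{data})\le0.1$, except on a set of data of probability $\varepsilon$. Fix data outside this set.

Let $\mathcal E$ be the event that $\mathcal G$ holds, that $\|e\|^2\le10r$, and that the seed is successful for $f_e$. Under $\mathbb P^\circ$, the pair $(e,\omega)$ is independent of the data. So Assumption 2.2 gives
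$$\mathbb P^\circ(\mathcal E\mid\text{data})\ge0.5-0.1-0.1=0.3 .$$

For a unit vector $w\in V$, the Gaussian probability that $|\langle w,e\rangle|\le0.1$ is at most $0.1$. The data have the same law under $\mathbb P$ and $\mathbb P^\circ$, so the density bound also holds conditionally. Thus, under the real law,
$$\mathbb E\big[\langle w,e\rangle^2\mathbf 1_{\mathcal E}\mid\text{data}\big]\ge\tfrac12\cdot0.2\cdot0.01=10^{-3}.$$

The copies are independent given the data. Let $e^1,\dots,e^J$ be their virtual tasks, and let $T$ be the set of copies in which $\mathcal E$ holds. For a suitable $J=O(r\log(r/\varepsilon))$, the matrix Chernoff bound gives, except with probability $\varepsilon$,
$$\sum_{i\in T}\langle w,e^i\rangle^2\ge\frac J{2000}\|w\|^2\qquad\text{for all }w\in V. \tag{7}$$

Let $\Gamma(e)$ be the squared distance from $f_e$ to the span of the outputs of the copies in $T$. It is a positive semidefinite quadratic form on $V$, and $\Gamma(e^i)\le\varepsilon$ for $i\in T$. Applying (7) to its eigenvectors gives $\operatorname{tr}\Gamma\le2000\varepsilon$.

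Let $e^{(j)}\in V$ be the vector satisfying $\langle a,e^{(j)}\rangle=a_j$ for all $a\in V$. Since $(f_j(x))_j\in V$ for every $x$, we have $f_{e^{(j)}}=f_j$. Moreover,
$$\frac1m\sum_j\langle a,e^{(j)}\rangle^2=\|a\|^2\qquad\text{for all }a\in V. \tag{8}$$
Therefore
$$\frac1m\sum_j\Gamma(e^{(j)})=\operatorname{tr}\Gamma\le2000\varepsilon .$$

The span of all $J$ outputs approximates the tasks at least as well, so the protocol need not identify $T$. Clipped least squares on $n_1=\tilde O(r/\varepsilon)$ fresh samples then has expected average error $O(\varepsilon)$.

If a machine would exceed its sample allowance, the protocol stops and predicts zero. All the exceptional events together have probability $O(\varepsilon)$, and the error on them is at most $4$. Apart from running the learner, the protocol only forms averages and solves linear systems of polynomial size. ∎

## C Proof of Theorem 3.3

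By the span condition, the profiles of all queries lie in a subspace $V$ of dimension at most $r$. Process every query by steps 1–3, with tolerance $\tau'=\tau\sqrt\varepsilon/2$. Divide each answer by $\sqrt\varepsilon$ before passing it to the learner.

Define $e^{(j)}$ as in Appendix B. By (8), the average of $\|e^{(j)}\|^2$ is at most $r$. So all but an $\varepsilon$ fraction of the tasks satisfy $\|\sqrt\varepsilon\,e^{(j)}\|\le\sqrt r$. Call these tasks *typical*.

For a typical task, the ball $U_j$ of radius $\tau'$ around $\sqrt\varepsilon\,e^{(j)}$ contains a cube of side $2\tau'/\sqrt r$. Every point of the ball has norm at most $2\sqrt r$. Its Gaussian measure is therefore at least
$$\alpha:=\Big(\frac{\tau'}{10\sqrt r}\Big)^r .$$

Suppose that $e\in U_j$ and that an answer is $\tau'$-valid for $e$. Since $\|\mu(\phi)\|\le1$, the rescaled answer is within $2\tau'/\sqrt\varepsilon=\tau$ of $\mathbb E_{\mathcal D_j}\phi$. So it is valid for task $j$.

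Apply Proposition 3.1 with $\delta=\varepsilon\alpha/4$. Except on data of probability $\varepsilon$, we have $\mathbb P^\circ(\mathcal G^c\mid\text{data})\le\alpha/4$. Given such data, one real copy attains risk at most $\ell_j$ on a given typical task with probability at least
$$\tfrac12\Big(\frac\alpha2-\frac\alpha4\Big)=\frac\alpha8 .$$
Among $J=\lceil8\alpha^{-1}\ln(1/\varepsilon)\rceil$ copies, at least one does so except with probability $\varepsilon$.

Each machine selects the output of smallest empirical loss on $O(\varepsilon^{-2}\log J)=\tilde O(r/\varepsilon^2)$ fresh samples. By Hoeffding's inequality, this adds $O(\varepsilon)$ to its expected risk. Atypical tasks and exceptional events add $O(\varepsilon)$ to the average. Finally $\Lambda=\tilde O(r)$, so Proposition 3.1 gives the stated sample size. ∎

## D Proof of Theorem 4.1

**The families.** Let $k=\lceil d^{\gamma/5}\rceil$ and $\theta=d^{-1/2}$. The shared parameters are $a\in\{\pm1\}^k$ and $u\in\{\pm1\}^d$. The input $x=(\iota,\xi,z,\zeta)$ is uniform, with $\iota\in\{0,1\}$, $z\in\{0,1\}^k$ and $\zeta\in\{\pm1\}^d$. Labels lie in $\{\pm1\}$. Define
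$$F_{a,u}(x)=\tfrac12\chi_a(z)\operatorname{sign}(u^\top\zeta)\,\mathbf 1_{\iota=1}.$$

In family (a), $\xi\in\{\pm1\}^k$ and
$$h_{a,u}(x)=\theta\,a^\top\xi\,\mathbf 1_{\iota=0}+F_{a,u}(x),\qquad f_j=s_jh_{a,u},\qquad s_j\in\{\pm1\}.$$

In family (b), $\xi$ is a $k\times k$ sign matrix and
$$f_j(x)=\theta\operatorname{tr}(E_j^\top\xi)\,\mathbf 1_{\iota=0}+F_{a,u}(x).$$
Here $E_j$ is any sign matrix whose $l$-th column has product $a_l$, for every $l$. This family has $r=k^2+1$ features.

For large $d$, all $|f_j|\le1$, and $k^2+1\le d^\gamma$. The two families contain at most $2^{k+d+m}$ and $2^{k+d+mk^2}$ tuples, which gives the claims about `Centralize`.

**One task needs $\Omega(d)$ samples.** Choose $2^{\Omega(d)}$ vectors $u$ whose pairwise inner products are at most $d/2$ in absolute value. By the central limit theorem, for large $d$ their sign functions disagree pairwise with probability at least $1/4$. The corresponding targets are then at squared distance at least $1/8$.

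A method with expected error $1/100$ therefore identifies $u$ with probability at least $2/3$. But $n$ binary labels identify a uniformly chosen $u$ with probability at most $2^{n-\Omega(d)}$.

**The gradient learner.** Take $\tau=\frac18\sqrt{\varepsilon/d}$. In family (a), consider any target $f=vh_{a,u}$ with $|v|\le2$. Suppose first that $|v|\ge\sqrt\varepsilon$.

1. The query $y\xi_l\mathbf 1_{\iota=0}$ has mean $v\theta a_l/2$. The signs of these answers give $a$ up to a global sign.
2. For both candidates $a'$ and every $i$, query $y\chi_{a'}(z)\zeta_i\mathbf 1_{\iota=1}$. When $a'=a$, the mean is $vu_i\kappa/4$, where $\kappa=\frac1d\mathbb E|\sum_i\zeta_i|\ge(2d)^{-1/2}$. This gives $u$ up to a global sign.
3. There are now four candidate functions $h'$, one of which is $h_{a,u}$. All have the same known squared norm, which lies in $[1/8,1/4]$. Query $yh'$ for each. Choose the candidate whose answer $\beta$ is largest in absolute value, and output $\beta h'/\|h'\|^2$.

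The squared error is at most $\|f\|^2-(\mathbb E[fh'])^2/\|h'\|^2+8\tau^2$, which is $O(\tau)$. If $|v|<\sqrt\varepsilon$, the same expression is at most $\varepsilon/4+8\tau^2$, whatever the candidates are. So the error is at most $\varepsilon$ for large $d$, and $N=O(d)$. A standard normal $v$ has $|v|\le2$ with probability above $1/2$, so Assumption 2.2 holds.

In family (b), step 1 applied to all entries of $\xi$ reads $E_j$ exactly, and hence $a$. Step 2 then reads $u$.

**Hardness of (a).** We simulate an instance with uniform signs $s_j$ from LPN samples with secret $a$. Fix $u$. For each task, proceed as follows.

1. Draw the $n$ bits $\iota$. For the samples with $\iota=0$, draw all other coordinates and the label uniformly. Let $w=\sum y\xi$, summed over these samples.
2. If $\theta\|w\|_1\le1/2$, select index $l$ with probability $\theta|w_l|$, and declare $s_j=\operatorname{sign}(w_l)a_l$. In all remaining cases, let $s_j$ be a uniform sign. Either way $s_j=\varsigma\chi_a(o)$, for a known sign $\varsigma$ and a known $o\in\{0,1\}^k$.
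3. For each sample with $\iota=1$, take a new LPN sample $(z',y')$ and draw $\xi,\zeta$ uniformly. Set $z=z'\oplus o$ and $y=\varsigma y'\operatorname{sign}(u^\top\zeta)$.

Given $s_j$, the samples from step 3 have exactly the right distribution. It remains to compare the joint law of $s_j$ and the samples with $\iota=0$. Relative to the uniform measure, its true and simulated densities are
$$p=\prod_i(1+s_j\theta y_ia^\top\xi_i),\qquad p'=1+s_j\theta\,a^\top w\,\mathbf 1_{\theta\|w\|_1\le1/2}.$$

Expand $p$ over subsets of the samples. The terms are orthogonal, and a subset of size $i$ contributes squared norm $(k/d)^i$. Also $\mathbb E\|w\|_1^4\le3k^4n^2$. For large $d$, it follows that
$$\|p-p'\|_2^2\le2\sum_{i\ge2}\binom ni\Big(\frac kd\Big)^i+8\theta^4\,\mathbb E\|w\|_1^4\le\frac{26n^2k^4}{d^2}.$$

Since $p'\ge1/2$, the squared Hellinger distance is $O(n^2k^4/d^2)$. It is subadditive over independent tasks. The total variation distance for all tasks together is thus $O(\sqrt m\,nk^2/d)=o(1)$.

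Now suppose that a polynomial-time method has expected error at most $1/100$. Run it on the simulated data, and clip its predictors to $[-1,1]$. Pick a random task $j$, generate one more sample $(x,y)$ by step 3, and accept with probability $(1+\hat f_j(x)y)/2$.

On LPN samples, $\|F_{a,u}\|^2=1/8$ and Cauchy–Schwarz give
$$\mathbb E[\hat f_j(x)y]\ge2\Big(\frac18-\frac1{10\sqrt8}\Big)-o(1)>\frac16 .$$
On uniform labels this expectation is zero. Since $d$ and $m$ are polynomial in $k$, this contradicts the LPN assumption.

**Hardness of (b).** Draw each $E_j$ uniformly subject to its column products. Any $k-1$ of its entries are then independent uniform signs.

The simulator generates the samples with $\iota=0$ from an unconstrained uniform matrix instead. It generates the samples with $\iota=1$ by step 3, with $\varsigma=1$ and $o=0$.

Given $E_j$, the samples with $\iota=0$ have density $\prod_i(1+\theta y_i\operatorname{tr}(E_j^\top\xi_i))$. In its expansion, the terms involving fewer than $k$ samples have degree less than $k$ in $E_j$. Their averages are therefore the same under the two laws of $E_j$. By orthogonality, the two averaged densities differ in $L^2$ by at most
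$$2\Big(\sum_{i\ge k}(nk^2/d)^i\Big)^{1/2}\le4\cdot2^{-k/2}$$
for large $d$. Summed over polynomially many tasks, the total variation distance is $o(1)$. The test from part (a) again contradicts the LPN assumption. ∎

## E Proof of Theorem 4.2

**Lemma E.1.** Let $Z_1,\dots,Z_n$ be finitely supported real random variables with an arbitrary joint law. Let $Z_1',\dots,Z_n'$ be independent, with the same marginals. If $\Pr[\sum_iZ_i<t]=\beta$, then $\Pr[\sum_iZ_i'<t]\ge(\beta/n)^n$.

*Proof.* Assume $\beta>0$. Let $t_i$ be the smallest number with $\Pr[Z_i\le t_i]\ge\beta/n$. The probability that some $Z_i<t_i$ is less than $\beta$. So there is an outcome with $\sum_iZ_i<t$ and all $Z_i\ge t_i$, which shows that $\sum_it_i<t$. The event that all $Z_i'\le t_i$ has probability at least $(\beta/n)^n$. ∎

Let $M=2^d$. Draw $h_1,\dots,h_M$ and a further uniform function $h^*$ independently. Draw uniform signs $s_j$, and a uniform index $i^*>M/2$. The labels are $y_{ji}=s_jh^*(x_{ji})$.

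In the *real* execution, the oracle uses the class with $h_{i^*}$ replaced by $h^*$. This class is still uniformly random. In the *null* execution, the oracle uses the original class. The two executions share their data and coins.

With probability at least $0.99$, the $mn$ training inputs and the test input are distinct. Condition on such inputs. The training labels are then uniform and independent of the signs. So the null execution is independent of $i^*$, of the signs, and of the values of $h^*$ outside the training set. In particular, its squared error at the test point is at least $1$ with probability at least $1/2$.

Write $\ell(h)=\sum_x\ell_x(h(x))$ and $t(\ell)=\min_{i\le M/2}\ell(h_i)$. By the tie-breaking rule, the two executions agree unless one of the following occurs in the null execution.

1. Some call evaluates or returns the index $i^*$.
2. Some minimization call has $\ell(h^*)<t(\ell)$.

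The first event has probability at most $2Q/M\le0.01$.

For the second, let $p(\ell)$ be the probability that a fresh uniform function has loss below $t(\ell)$, and put $\alpha=2^{-d/2}$. For a fixed $\ell$, having $p(\ell)>\alpha$ requires each of $h_1,\dots,h_{M/2}$ to have loss above the lower $\alpha$-quantile. This has probability at most $e^{-\alpha M/2}$.

The data and coins are independent of the original class. Once they are fixed, the algorithm has at most $M^Q$ possible calls. The hypothesis gives $Q\le2^{d/4}/100$, so
$$M^Qe^{-\alpha M/2}\le0.01 .$$
Hence, except with probability $0.01$, every minimization call of the null execution has $p(\ell)\le\alpha$.

Condition on the data, the coins and the original class, and consider such a call. Partition $\mathcal X$ into $n$ parts. Part $i$ contains the $i$-th training input of every task, and all remaining points go to part 1. Let $Z_i$ be the contribution of part $i$ to $\ell(h^*)$.

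A part contains only one training input from each task, and $h^*(x_{ji})=s_jy_{ji}$. So the restriction of $h^*$ to any single part is uniform. For a fresh uniform function, the $n$ contributions have these same marginals and are independent. Lemma E.1 gives
$$\Pr[\ell(h^*)<t(\ell)]\le n\,p(\ell)^{1/n}\le n\,2^{-d/(2n)}.$$
By the hypothesis, the sum of this bound over the $Q$ calls is at most $0.01$.

In the real execution, the squared error is therefore at least $1$ with probability at least $0.99\,(0.5-0.03)>0.4$. ∎
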